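\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\X}{\mathfrak{X}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Sine}{\mathrm{Sine}_\beta}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\osc}{osc}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Strong Approximation of the Classical $\beta$-Ensembles\\ by the Sine Process for $\beta\le 2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent This paper compares the entire unfolded spectrum of an $N$-point $\beta$-ensemble with the $\Sine$ process on $[0,N]$. For $0<\beta\le2$, we couple the two so that all points coincide exactly, apart from $O(\log N)$ exceptions in expectation, and we prove that no coupling achieves a smaller order. This holds for the Gaussian ensemble, for the Laguerre and Jacobi ensembles with exponents that are bounded or linear in $N$, and for one-cut analytic ensembles with regular edges that satisfy the optimal local law. The range of $\beta$ is sharp: for the Gaussian ensemble with $\beta>2$, every coupling leaves at least $N^{1-2/\beta-o(1)}$ points unmatched in expectation. The main estimate bounds the number of points that must be changed when an external charge is moved, uniformly in the weight and in $N$. It takes the place of the trace class estimates available at $\beta=2$.
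\end{abstract}

\section{Introduction}

\subsection{Rates of Convergence and Strong Approximation}

A basic principle of random matrix theory (RMT) is that eigenvalues, once unfolded to unit density, look like the sine process. The classical theorems prove this in a window containing a bounded number of points. E.~Meckes and M.~Meckes \cite{MM} and Cai and Taljan \cite{CT} obtained rates of convergence (ROCs) in growing windows. For the Gaussian Unitary Ensemble (GUE), \cite{CT} bounds the $L^1$-Wasserstein distance $W_1$ between the two point counts in a subset of $[-s,s]$ by $C\max\{s^{10},1\}/N$.

Such a bound treats one set at a time, in a small part of the spectrum. In practice the principle is used much more freely: one unfolds all $N$ eigenvalues and treats them as a sample of the sine process. This suggests a direct question. \emph{How many eigenvalues must be deleted or inserted to turn the unfolded spectrum into an exact sample of the sine process?}

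For sums of independent variables, the step from a distributional ROC to one coupling of the whole path is the strong approximation of Koml\'os, Major and Tusn\'ady \cite{KMT}. Here we take the corresponding step for eigenvalues. The answer depends on the Dyson index $\beta$, and it changes character at $\beta=2$.

\subsection{Point Processes and the Hamming Distance}

We identify a finite configuration of points with its counting measure. For two configurations $\xi,\xi'$, the total variation norm $|\xi-\xi'|$ is the number of unmatched points. For finite point processes we set
\[
W_H(\X,\X'):=\inf\E|\X-\X'|,
\]
where the infimum is over all couplings. Two points are matched only if they are equal.

The distance $W_H$ satisfies the triangle inequality. Since the cost is lower semicontinuous, $W_H$ is lower semicontinuous under convergence in law and jointly convex under mixtures (see \cite[Chapter 4]{Vil}). We write $\X\preceq\X'$ if some coupling has $\X\subset\X'$. In that case
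\begin{equation}\label{mono}
W_H(\X,\X')=\E\#\X'-\E\#\X .
\end{equation}

\subsection{The Gaussian, Laguerre, and Jacobi Ensembles}

Fix $\beta>0$ and let $\Delta(x):=\prod_{i<j}|x_i-x_j|$. Given a measure $\mu$ on $\C$, the $n$-point \textbf{$\beta$-ensemble} $\X_n(\mu)$ has law proportional to $\Delta(x)^\beta\prod_{i\le n}\mu(dx_i)$. We write $\X_N:=\X_N(w_N\,dx)$ for a weight $w_N$ on $\R$. The classical weights are the following.
\begin{center}
\begin{tabular}{llll}
\hline
 & $w_N(x)$ & domain & limiting density $\rho$\\ \hline
Gaussian & $e^{-\beta Nx^2}$ & $\R$ & semicircle on $[-1,1]$\\
Laguerre & $x^ae^{-\beta Nx}$ & $(0,\infty)$ & Marchenko--Pastur\\
Jacobi & $(1-x)^a(1+x)^b$ & $(-1,1)$ & arcsine or Wachter\\ \hline
\end{tabular}
\end{center}
We always assume that
\begin{equation}\label{param}
a,b>-1,\qquad a=a_0N+O(1),\qquad b=b_0N+O(1)
\end{equation}
for fixed $a_0,b_0\ge0$. The case $\beta=2$ gives the GUE, LUE and JUE, and $\beta=1$ gives their orthogonal counterparts.

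The \textbf{unfolded spectrum} $\X_N^{Unf}$ is the image of $\X_N$ under
\[
u_N(x):=N\int_{-\infty}^x\rho(t)\,dt .
\]
It has $N$ points in $[0,N]$, counted with multiplicity.

The \textbf{$\Sine$ process} is the limit in law of the angles of the $M$-point circular $\beta$-ensemble multiplied by $M/2\pi$ (see \cite{KS,VV}). It is stationary with intensity one, and for $\beta=2$ it is the sine kernel process. We write $\X^{Sine}_N$ for its restriction to $[0,N]$.

\subsection{Qualitative Statement of Results}

For all three classical ensembles and every $0<\beta\le2$, we prove that
\[
W_H(\X_N^{Unf},\X_N^{Sine})\asymp\log N .
\]
Thus one coupling compares the point counts in all Borel sets simultaneously, including sets that reach the hard and soft edges. For the Gaussian ensemble with $\beta>2$, we prove that this distance grows at least like a power of $N$.

\subsection{Outline of Proof}

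The starting point in \cite{CT} is a bound on $W_1$ by the trace class norm of a difference of kernels. For general $\beta$ there is no kernel, and we use the following lemma instead. Write $\mu^\zeta(dx):=|x-\zeta|^\beta\mu(dx)$, which corresponds to placing a unit charge at $\zeta$.

\begin{lemma}\label{key}
Let $0<\beta\le2$, let $J\subset\R$ be compact, and let $\mu$ be a finitely supported measure on $J$ with more than $n$ atoms. For $\zeta,\zeta'\in\C\setminus J$,
\begin{gather}
\X_n(\mu^\zeta)\preceq\X_{n+1}(\mu),\qquad \X_n(\mu)\preceq\X_{n+1}(\mu),\label{palm}\\
W_H\big(\X_n(\mu^\zeta),\X_n(\mu^{\zeta'})\big)\le4\left(\frac{|\zeta-\zeta'|}{\dist(\zeta',J)}\right)^{\beta/2}.\label{dipole}
\end{gather}
\end{lemma}

The essential part is \eqref{dipole}: a small displacement of a charge has a small cost, whatever $\mu$ and $n$ are. We write an analytic external field exactly as an infinite sum of such displacements with summable costs. A field that is of order one on each of $L$ dyadic scales then changes only $O(L)$ points.

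Unfolding alters the pair interaction as well as the external field. We use the Grunsky inequality to find a third coordinate in which both the spectrum and a finite approximation of $\Sine$ are mixtures of $\beta$-ensembles. Their random external fields differ by $O(1)$ on each of the $O(\log N)$ scales between the edges and the bulk. This gives the upper bound. The lower bounds come from explicit test statistics.

\section{Statement of Results}

\subsection{Exact Statements}

Constants $c,C>0$ may depend on $\beta$ and on the sequence of weights, but not on $N$.

\begin{theorem}\label{main}
(Classical ensembles, $\beta\le2$) Let $0<\beta\le2$, and let $\X_N$ be the Gaussian, Laguerre or Jacobi $\beta$-ensemble, with exponents as in \eqref{param}. For all large $N$,
\begin{equation}\label{mainbound}
c\log N\le W_H(\X_N^{Unf},\X_N^{Sine})\le C\log N .
\end{equation}
\end{theorem}

Let $\mathcal N_N$ and $\mathcal N_{Sine}$ be the counting functions of $\X_N^{Unf}$ and $\X_N^{Sine}$.

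\begin{corollary}\label{cor}
Under the assumptions of Theorem \ref{main}, the following hold for large $N$.
\begin{enumerate}
\item There is a coupling with $\E\sup_E|\mathcal N_N(E)-\mathcal N_{Sine}(E)|\le C\log N$, where the supremum is over all Borel sets. The order $\log N$ is optimal.
\item For any disjoint Borel sets $E_k$, we have $\sum_kW_1(\mathcal N_N(E_k),\mathcal N_{Sine}(E_k))\le C\log N$.
\item The two lists of nearest neighbor spacings can be coupled to agree except for $C\log N$ entries in expectation.
\item The mean eigenvalue density $\rho_N$, normalized to have mass one, satisfies $\int|\rho_N-\rho|\le C(\log N)/N$.
\end{enumerate}
\end{corollary}

\begin{proof}
The quantity $\sup_E|\xi(E)-\xi'(E)|$ lies between $\frac12|\xi-\xi'|$ and $|\xi-\xi'|$, and $\sum_k|\xi(E_k)-\xi'(E_k)|\le|\xi-\xi'|$. Inserting or deleting a point changes at most three entries of the list of spacings. Finally, the intensity measures of two processes differ in norm by at most $W_H$. Pulling them back by $u_N$ gives the last claim.
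\end{proof}

\begin{theorem}\label{super}
(Gaussian ensemble, $\beta>2$) Let $\beta>2$ and $\varepsilon>0$. For the Gaussian $\beta$-ensemble and all large $N$,
\[
W_H(\X_N^{Unf},\X_N^{Sine})\ge N^{1-\frac2\beta-\varepsilon}.
\]
\end{theorem}

Theorem \ref{main} is a case of a more general statement. For a $\beta$-ensemble with weight $w$ and points $x_i$, put
\[
G(z):=\sum_i\frac1{z-x_i},\qquad H(z):=G(z)+\frac1\beta(\log w)'(z).
\]
Let $\rho(x)=(x-A)^{\pm1/2}(B-x)^{\pm1/2}q(x)$ be a probability density on $(A,B)$, with any choice of signs and with $q$ analytic and positive on $[A,B]$. Put $d(z):=\dist(z,\{A,B\})$. We call the ensembles $\X_N$ \textbf{regular} with density $\rho$ if, for some $\alpha>0$, both $\rho$ and $\log w_N$ extend holomorphically from $(A,B)$ to the lens
\[
\Omega:=\Big\{z:\Big|\arg\frac{z-A}{B-z}\Big|<\pi\alpha\Big\},
\]
and for all $z\in\Omega$ with $\Im z>0$,
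\begin{align}
|(\log w_N)''(z)|&\le C\big(N+d(z)^{-2}\big),\label{R1}\\
\E\big|H(z)+i\pi N\rho(z)\big|&\le C/\Im z .\label{R2}
\end{align}
Condition \eqref{R2} is a first moment form of the optimal local law. See Bourgade, Mody and Pain \cite{BMP} for such laws for one-cut analytic potentials.

\begin{theorem}\label{regular}
(Regular ensembles, $\beta\le2$) If $0<\beta\le2$ and the ensembles $\X_N$ are regular, then \eqref{mainbound} holds for all large $N$.
\end{theorem}

\subsection{Comparison with Other Results}

The ROCs in \cite{MM,CT,Cai} concern the count in one set at $\beta=2$. They are sharper than ours for a prescribed small window, because we do not locate the unmatched points. In exchange, Theorem \ref{main} controls the joint law of the whole spectrum, needs no determinantal structure, and comes with a matching lower bound.

For general $\beta$, bulk universality \cite{BEY1,Shc} describes local statistics. The transport maps of Bekerman, Figalli and Guionnet \cite{BFG} and the operator couplings of Valk\'o and Vir\'ag \cite{VV} and Kwak \cite{Kwak} make corresponding points close, rather than equal, so they do not bound $W_H$. For determinantal processes, couplings with exactly coinciding points go back to the stochastic domination theorem of Lyons \cite{Lyo}; see Lyons and Thom \cite{LT} and Decreusefond and Moroz \cite{DM} for distance bounds. To our knowledge, \eqref{mainbound} is new for every $\beta$, including $\beta=2$.

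Lemma \ref{key} relies on a zero-free property of the partition function, Proposition \ref{stable}. We use it only as a tool, and include a proof without claiming priority for it. It is classical for $\beta=2$, and for real points and $\beta=1$ it follows from Purbhoo's theorem \cite{Pur}. Related recent work includes Zhang's use of Lorentzian polynomials for $\beta\le2$ \cite{Zha}, Nikeghbali's Bernoulli representation of interval counts \cite{Nik}, and the work of Boursier and Lebl\'e on the fluid phase of the planar gas \cite{BL}.

The exponent in Theorem \ref{super} agrees with the density oscillations of relative size $N^{-2/\beta}$ found for even $\beta$ by Desrosiers and Forrester \cite{DF}. We expect it to be the true exponent, but we do not prove a matching upper bound for $\beta>2$.

\section{Proofs}

We assume $0<\beta\le2$ until Section \ref{sec:super}.

\subsection{Zeros of the partition function}

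Call a homogeneous polynomial \emph{stable} if it does not vanish when all variables have positive real part. By homogeneity this agrees with the usual definition by the upper half-plane.

\begin{proposition}\label{stable}
For $0<\beta\le2$, distinct $x_1,\dots,x_m\in\C$ and $0\le n\le m$, the polynomial
\[
P_n(z):=\sum_{S\subset\{1,\dots,m\},\ |S|=n}\Delta(x_S)^\beta\prod_{j\in S}z_j
\]
is stable.
\end{proposition}

\begin{proof}
For $\beta=2$, the Cauchy--Binet formula gives $P_n=\det(\sum_jz_jv_jv_j^*)$ with $v_j=(1,x_j,\dots,x_j^{n-1})^T$, and this matrix has positive definite Hermitian part. The cases $n\in\{0,1,m-1,m\}$ are immediate. We use induction on $m$, for all $\beta\in(0,2]$ at once, and assume $2\le n\le m-2$.

We record two facts. Let $R$ be stable of degree $n$ with non-negative coefficients. If $\Re z_j>0$ for all $j$, then $t\mapsto R(t\Re z+\Im z)$ has only real zeros. Evaluating at $t=-i$ gives
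\begin{equation}\label{quant}
|R(z)|\ge R(\Re z)\ge(\cos\vartheta)^nR(|z|)\qquad\text{if }\max_j|\arg z_j|\le\vartheta<\pi/2 .
\end{equation}
Next, take $m'\le m-2$ points and one further point $y$. By induction, $P_k(z)+z_0P_{k-1}(|x-y|^\beta z)$ is stable for $1\le k\le m'$, where the product $|x-y|^\beta z$ is coordinatewise. Therefore, when all $\Re z_j>0$,
\begin{equation}\label{ratio}
\Re\frac{P_k(z)}{P_{k-1}(|x-y|^\beta z)}>0,\qquad \Re\frac{P_k(z)}{P_{k-1}(z)}\ge0 .
\end{equation}
The first inequality is strict because the ratio is non-zero and $z$ may be rotated slightly. The second follows as $y\to\infty$.

\medskip\noindent\emph{Step 1: compactness.} A M\"obius map $\phi$ multiplies $\Delta(x_S)$ by $\prod_{j\in S}|\phi'(x_j)|^{(n-1)/2}$. So it carries zeros to zeros without changing the arguments of the $z_j$. Consider a sequence of zeros $(\beta,x,z)$ with $\beta\in[\beta_0,2]$, $\beta_0>0$, and $\max|\arg z_j|\le\vartheta_1<\pi/2$. We claim that, after M\"obius maps and positive rescalings of $z$, a subsequence converges to a zero with distinct finite $x_j$ and finite non-zero $z_j$. By \eqref{quant}, it is enough to show that any degeneration produces stable polynomials $R$ as above with $P_n(z)-R(z)=o(R(|z|))$.

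Fix three of the points by a M\"obius map and let all points converge on the Riemann sphere. Suppose that two limits agree. After another M\"obius map, the indices split into sets $I$ and $I'$, each of size at least two, with $x_j\to0$ on $I$ and with finite non-zero limits on $I'$. Up to a factor $1+o(1)$ in each coefficient,
\[
P_n=\sum_kT_k,\qquad T_k:=P_k(z_I)\,P_{n-k}(|x_{I'}|^{\beta k}z_{I'}).
\]
For any points and positive variables,
\begin{equation}\label{logconc}
P_{k-1}P_{k+1}\le C_m\max_j|x_j|^\beta\,P_k^2 .
\end{equation}
Indeed, let $|S|=k-1$ and $|S'|=k+1$. The residues $r_j$, $j\in S'\setminus S$, of $\prod_{i\in S}(y-x_i)/\prod_{i\in S'}(y-x_i)$ satisfy
\[
\sum_jr_jx_j=1,\qquad |r_j|=\frac{\Delta(x_{S\cup j})\Delta(x_{S'\setminus j})}{\Delta(x_S)\Delta(x_{S'})}.
\]
So some $|r_j|$ is at least $1/(m\max_i|x_i|)$, and summing over $S,S'$ proves \eqref{logconc}.

Apply \eqref{logconc} on $I$ and on $I'$. The numbers $t_k:=T_k(|z|)$ then satisfy $t_{k-1}t_{k+1}=o(t_k^2)$. Along a subsequence, all but two consecutive terms are therefore negligible, and we take $R=T_k+T_{k+1}$. With $v=|x_{I'}|^{\beta k}z_{I'}$,
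\[
\frac{R}{P_k(z_I)P_{n-k-1}(|x_{I'}|^\beta v)}=\frac{P_{n-k}(v)}{P_{n-k-1}(|x_{I'}|^\beta v)}+\frac{P_{k+1}(z_I)}{P_k(z_I)} .
\]
By \eqref{ratio}, $R$ is stable, a contradiction. Thus the limits of the $x_j$ are distinct, and we may take them finite.

Now scale $z$ so that its $n$th largest modulus is one. If $z_j\to\infty$, exchanging one index shows that the terms with $j\notin S$ are negligible. If $z_j\to0$, the terms with $j\in S$ are negligible. In both cases the remaining polynomial is stable by induction. The claim follows.

\medskip\noindent\emph{Step 2: an extremal zero.} Write $z_j=e^{s_j+i\theta_j}$ and $\vartheta=\max|\theta_j|$. Suppose there is a zero with $\beta=\beta_0$ and $\vartheta=\vartheta_0<\pi/2$. Choose $\epsilon>0$ with $\vartheta_0+2\epsilon<\pi/2$. By Step 1, $\vartheta-\epsilon\beta$ attains its minimum over the zeros with $\beta\in[\beta_0,2]$. At a minimizer, $0<\vartheta<\pi/2$, and hence $\beta<2$.

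Let $p_j=\partial_{s_j}P_n$ and $p_{jk}=\partial_{s_j}\partial_{s_k}P_n$ at this point. By induction $p_j\ne0$. The real differential of $P_n$ in $(s,x)$ cannot be onto $\C$, since otherwise the implicit function theorem would let us increase $\beta$ with $\theta$ fixed. After multiplying $P_n$ by a constant, all these first derivatives are real. The symmetric matrix $Q_{jk}:=\Im p_{jk}$ then satisfies
\begin{equation}\label{stress}
Q_{jj}=0,\qquad\sum_kQ_{jk}=0,\qquad\sum_{k\ne j}\frac{Q_{jk}}{x_j-x_k}=0 .
\end{equation}
These follow from $p_{jj}=p_j$, from $\sum_kp_{jk}=np_j$, and from the derivatives in $\Re x_j$ and $\Im x_j$.

We have $\sum p_j\theta_j\ne0$. Otherwise, replacing $\theta$ by $(1-t)\theta$ and correcting $\log z_1$ by $O(t^2)$ would give a zero with smaller $\vartheta$. Multiply $P_n$ by a real constant so that $\sum p_j\theta_j=1$. The derivative of $P_n$ in $t$ is now $-i$, and the derivative in $s_1$ is real and non-zero. So a small perturbation of the parameters that changes $P_n$ by $e$ can be compensated using $s_1$ and $t$, with $t=\Im e+o(|e|)$.

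Apply this first to $s\mapsto s+r\omega$ with $\omega\in\R^m$, $\sum p_j\omega_j=0$, and then to $\beta\mapsto\beta+r$, letting $r\downarrow0$. Minimality gives
\begin{equation}\label{signs}
Q(\omega,\omega)\le0\quad\text{for }\omega\perp p,\qquad\sum_{j<k}Q_{jk}\log|x_j-x_k|\le-\epsilon/\vartheta<0 .
\end{equation}

\medskip\noindent\emph{Step 3: the contradiction.} The last equations in \eqref{stress} have the form of the saddle point equations of Gross and Mende \cite{GM}, and we use their interpretation as a conformality condition. Let $V(y)=((y-x_j)^{-1})_{j\le m}$. Partial fractions and \eqref{stress} give $\sum Q_{jk}V_jV_k=0$. Thus $\Re V$ and $\Im V$ are $Q$-orthogonal and have the same $Q$-square. This square is non-positive, since by \eqref{signs} $Q$ is not positive definite on any plane. Hence $\sum Q_{jk}V_j\overline{V_k}\le0$. For $j\ne k$, Green's formula gives
\[
\int_{|y|<L}\Re(V_j\overline{V_k})\,d^2y=2\pi\log\frac L{|x_j-x_k|}+o(1)\qquad(L\to\infty).
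\]
Using \eqref{stress} again, we obtain $\sum_{j<k}Q_{jk}\log|x_j-x_k|\ge0$, which contradicts \eqref{signs}.
\end{proof}

\subsection{Moving a charge}

A random subset of a finite set whose generating polynomial is stable is negatively associated \cite[Theorem 4.9]{BBL}. That is, increasing functions of disjoint sets of sites are negatively correlated. By Strassen's theorem and Proposition \ref{stable}, a $\beta$-ensemble on a finite subset of $\C$ has the following property:
\begin{quote}
$(*)$ The configuration on the other sites given that a site is occupied is $\preceq$ the configuration given that this site is empty.
\end{quote}

\medbreak\noindent{\itshape Proof of Lemma \ref{key}.}\enspace
Applying $(*)$ to $\X_{n+1}(\mu+\delta_\zeta)$ gives the first part of \eqref{palm}. Letting $\zeta\to\infty$ gives the second.

For \eqref{dipole}, assume $n\ge1$ and $\zeta\ne\zeta'$. Let $Z_n(\mu)$ be the value of $P_n$ at the masses of the atoms of $\mu$. Set
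\[
\kappa_n(\mu):=\frac{Z_{n-1}(\mu^\zeta)}{Z_n(\mu)},\qquad g:=|\zeta-\zeta'|^\beta\,\frac{\kappa_n(\mu^{\zeta'})}{\kappa_{n+1}(\mu)} .
\]
Consider the $(n+1)$-point ensemble for $\mu$ with two extra atoms at $\zeta$ and $\zeta'$. With a suitable parametrization of their masses by $s,t\ge0$, the events that neither site, only $\zeta$, only $\zeta'$, or both sites are occupied have probabilities proportional to
\[
1,\qquad s,\qquad t,\qquad gst .
\]

We first bound $g$. Negative correlation gives $g\le1$ for every $\zeta'$. Letting $\zeta'\to\infty$ shows $\kappa_n(\mu)\le\kappa_{n+1}(\mu)$. The function $\kappa_n$ is homogeneous of degree $-1$ in $\mu$. It is also non-increasing in $\mu$, since by \eqref{palm}
\[
\frac{\partial\log\kappa_n(\mu)}{\partial\log\mu(\{x\})}=\mathbb P\{x\in\X_{n-1}(\mu^\zeta)\}-\mathbb P\{x\in\X_n(\mu)\}\le0 .
\]
As $\mu^{\zeta'}\ge\dist(\zeta',J)^\beta\mu$, we conclude that $g\le(|\zeta-\zeta'|/\dist(\zeta',J))^\beta$.

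Let $\mathfrak Y_{s,t}$ be the restriction of the enlarged ensemble to $J$, and choose $s=g^{-1/2}$. By $(*)$,
\[
\X_n(\mu^\zeta)\preceq\mathfrak Y_{s,0}\succeq\mathfrak Y_{s,s}\preceq\mathfrak Y_{0,s}\succeq\X_n(\mu^{\zeta'}).
\]
The expected numbers of points in these five processes are $n$, $n+\frac1{1+s}$, $n$, $n+\frac1{1+s}$ and $n$. By \eqref{mono}, the distance between the two ends is at most $4/(1+s)\le4\sqrt g$.\qed

\medskip
The lemma also gives concentration for arbitrary weights. A \emph{bump of scale $\ell$} is a smooth real function supported in an interval of length $C\ell$, with $k$th derivative at most $C_k\ell^{-k}$ for every $k\ge0$. For each $K$, the Helffer--Sj\"ostrand formula represents such a function as
\begin{equation}\label{HS}
\chi(x)=\int\frac{|\Im z|}{z-x}\,\nu(dz),\qquad|\nu|(dz)\le C_K\frac{|\Im z|^K}{\ell^{K+2}}\,d^2z .
\end{equation}
Here $\nu$ is symmetric under conjugation and is supported where $\Re z\in\operatorname{supp}\chi$ and $|\Im z|\le\ell$. It vanishes where $|\Im z|<\ell/2$ and $\chi$ is constant near $\Re z$. Its total variation is bounded independently of $\ell$.

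\begin{lemma}\label{var}
For $0<\beta\le2$, every $\beta$-ensemble on $\R$ satisfies $\E|G(z)-\E G(z)|^2\le C/|\Im z|^2$, with $C$ depending only on $\beta$. Consequently $\operatorname{Var}\sum_i\chi(x_i)\le C$ for bumps $\chi$ of any scale.
\end{lemma}

\begin{proof}
By approximation we may assume that $\mu$ is finitely supported, with more than $n$ atoms. Let $|\zeta-z|=|\Im z|/2$ and $f(x)=\beta\log|(x-\zeta)/(x-z)|$, so that $\osc_\R f\le\beta\log3$. Put $L=\sum f(x_i)$.

By \eqref{palm}, both $\X_n(\mu)$ and $\X_n(e^f\mu)$ arise by deleting one point from $\X_{n+1}(|x-z|^{-\beta}\mu)$. So the means of $L$ in these two ensembles differ by at most $\osc f$. These means are the derivatives of the convex function $t\mapsto\log\E e^{tL}$ at $0$ and $1$. Therefore $\E e^{L-\E L}\le3^\beta$. The same holds for $-L$, on exchanging $\zeta$ and $z$.

Thus the harmonic function $U(\zeta)=\sum\log|\zeta-x_i|$ has $\operatorname{Var}(U(\zeta)-U(z))\le C$ on the circle of radius $r=|\Im z|/2$. The first claim follows from
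\[
G(z)=\frac1{\pi r}\int_0^{2\pi}\big(U(z+re^{it})-U(z)\big)e^{-it}\,dt,
\]
and the second follows from \eqref{HS}.
\end{proof}

\subsection{Analytic external fields}

Fix a compact interval $J$. For a continuous $f:J\to\R$, define its cost by
\[
\|f\|_J:=\sup W_H\big(\X_n(\mu),\X_n(e^f\mu)\big),
\]
where $n$ and $\mu$ range as in Lemma \ref{key}. The cost is subadditive and even, vanishes on constants, and is lower semicontinuous under uniform convergence. Lemma \ref{key} gives
\begin{equation}\label{costs}
\big\|\beta\log|\cdot-\zeta|\big\|_J\le2,\qquad\Big\|\beta\log\Big|\frac{\cdot-\zeta}{\cdot-\zeta'}\Big|\Big\|_J\le4\left(\frac{|\zeta-\zeta'|}{\dist(\zeta',J)}\right)^{\beta/2}.
\end{equation}
Approximating Lebesgue measure on $J$ by discrete measures and using \eqref{palm}, we also get
\begin{equation}\label{usecost}
W_H\big(\X_n(e^f1_Jdy),\X_{\tilde n}(e^{\tilde f}1_Jdy)\big)\le|n-\tilde n|+\|f-\tilde f\|_J .
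\end{equation}

The next lemma is a multiplicative relative of the atomic decompositions of Coifman and Rochberg \cite{CR}.

\begin{lemma}\label{atom}
Let $\dist(y_0,J)\ge4r$. If $g$ is holomorphic in $|y-y_0|>r$ and vanishes at infinity, then $\|\Re g\|_J\le C(1+\sup|g|)$.
\end{lemma}

\begin{proof}
Use the coordinate $(y-y_0)/r$, so that $y_0=0$, $r=1$ and $|y|\ge4$ on $J$. This does not affect \eqref{costs}. By subadditivity, it suffices to show $\|\beta\Re g\|_J\le C$ when $|g|\le1/2$.

Put $r_j=2-2^{-j}$ and $\eta_j=2^{-2^j}$. Starting from $g_0=g$, we construct functions $g_j$ that are holomorphic in $|y|>r_j$, vanish at infinity, and satisfy $|g_j|\le\eta_j$. Given $g_j=\sum_{l\ge1}c_ly^{-l}$, let
\[
\gamma=2^{-j-2},\quad s=r_j+\gamma,\quad M=4^jM_0,\quad\zeta_k=se^{2\pi ik/M},\quad e_k=\zeta_kg_j(\zeta_k)/M,
\]
where $M_0$ is a large integer and $1\le k\le M$. For $|y|>r_{j+1}$,
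\[
\sum_k\frac{e_k}{y-\zeta_k}=\sum_{\substack{l,m\ge1\\ l\equiv m\ (\mathrm{mod}\ M)}}c_ls^{m-l}y^{-m}.
\]
The terms with $l=m$ sum to $g_j(y)$. Each other term has $\max(l,m)>M$ and modulus at most $\eta_je^{-\gamma(l+m)/2}$. Also $|e_k/(y-\zeta_k)|\le2\eta_j/(M\gamma)\le1/2$. Hence
\[
g_{j+1}(y):=g_j(y)-\sum_k\log\Big(1+\frac{e_k}{y-\zeta_k}\Big)
\]
satisfies
\[
|g_{j+1}|\le C\gamma^{-2}\big(\eta_je^{-M\gamma/2}+\eta_j^2/M\big)\le\eta_j^2=\eta_{j+1}
\]
for all $j$, provided $M_0$ is large enough.

The real part of each subtracted logarithm is $\log|(y-\zeta_k+e_k)/(y-\zeta_k)|$, with $|e_k|\le2\eta_j$ and $\dist(\zeta_k,J)\ge2$. Since $g_j\to0$ uniformly on $J$, \eqref{costs} gives
\[
\|\beta\Re g\|_J\le4\sum_{j\ge0}4^jM_0\,\eta_j^{\beta/2}<\infty .\qedhere
\]
\end{proof}

\begin{proposition}\label{field}
Let $J=[y_-,y_+]\subset(0,\infty)$. Let $\nu$ be a complex measure supported in
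\[
\Sigma:=\{\zeta:\ y_-/3\le|\zeta|\le3y_+,\ \dist(\zeta,J)\ge|\zeta|/2\},
\]
with $\nu(\C)\in\beta\mathbb Z$. If $f'(y)=\Re\int(y-\zeta)^{-1}\nu(d\zeta)$ on $J$, then
\[
\|f\|_J\le C\big(1+\log(y_+/y_-)+|\nu|(\C)\big).
\]
\end{proposition}

\begin{proof}
Suppose that $\dist(y_0,J)\ge|y_0|/2>0$ and that a complex measure $\lambda$ is supported within distance $|y_0|/16$ of $y_0$. Moving all of $\lambda$ to $y_0$ changes its potential by $\Re\int\log\frac{y-\zeta}{y-y_0}\lambda(d\zeta)$. By Lemma \ref{atom} with $r=|y_0|/8$, this move costs at most $C(1+|\lambda|(\C))$.

Let $\nu_k$ be the part of $\nu$ in $2^k\le|\zeta|<2^{k+1}$. A bounded number of moves takes $\nu_k$ to the point $-2^k$: first collect it at boundedly many points, then move each along its circle to the negative axis, and then move along that axis. The condition $\dist(y_0,J)\ge|y_0|/2$ holds along the way. At a total cost within the stated bound, we are left with
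\[
\sum_kq_k\log(y+2^k),\qquad q_k=\Re\nu_k(\C),
\]
where $k$ runs over $O(1+\log(y_+/y_-))$ consecutive integers.

Write $\sum_{l\le k}q_l=\beta m_k+s_k$ with $m_k\in\mathbb Z$ and $0\le s_k<\beta$. The last $s_k$ is zero, so the remaining potential equals
\[
\sum_k(m_k-m_{k-1})\,\beta\log(y+2^k)+\sum_ks_k\log\frac{y+2^k}{y+2^{k+1}} .
\]
By \eqref{costs}, the first sum costs at most $2\sum_k(1+|q_k|/\beta)$. Each term of the second sum takes a bounded number of moves and costs $O(1)$.
\end{proof}

\subsection{A common coordinate}

Let $\mathbb S=\C\setminus(-\infty,0]$. A \emph{chart} is a univalent function $\varphi$ on $\mathbb S$ that is real and increasing on $(0,\infty)$. It maps the upper half-plane into itself. By Koebe's theorems \cite[Chapter 2]{Dur},
\begin{equation}\label{koebe}
\Big|\frac{\varphi''(\zeta)}{\varphi'(\zeta)}\Big|\le\frac C{|\zeta|}\quad(\Re\zeta\ge0),\qquad\Im\varphi(iy)\ge\frac y4|\varphi'(iy)|\quad(y>0).
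\end{equation}

Shcherbina \cite{Shc} linearized the pair interaction created by a change of variables using Gaussian integrals. We need the resulting field to be real. For a chart this is guaranteed by the Grunsky inequality; this positivity is familiar from work of FitzGerald \cite{Fit}.

\begin{proposition}\label{mixture}
Let $\X$ be a $\beta$-ensemble on $\R$ with weight $w$. Let $\varphi$ be a chart such that $\log w$ is holomorphic on $\varphi(\mathbb S)$, and let $J\subset(0,\infty)$ be a compact interval. Let $y_1,\dots,y_n$ be the points of $\varphi^{-1}(\X)\cap J$. There is a random holomorphic function $h$ on $\mathbb S$, independent of $\X$, with
\begin{equation}\label{hbound}
\E|h'(\zeta)|\le C/|\zeta|\qquad(\Re\zeta\ge0),
\end{equation}
such that the following holds. Define $T$, and $f$ with $f(\min J)=0$, by
\begin{equation}\label{Tdef}
T:=h'+\Big(1-\frac\beta2\Big)\frac{\varphi''}{\varphi'}+\beta\varphi'\cdot(H\circ\varphi),\qquad f'(y)=T(y)-\sum_{j\le n}\frac\beta{y-y_j}\quad(y\in J).
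\end{equation}
Then, given $(n,f)$, the points $y_1,\dots,y_n$ have the law of $\X_n(e^f1_Jdy)$.
\end{proposition}

\begin{proof}
Put
\[
K(y,y')=\log\frac{\varphi(y)-\varphi(y')}{y-y'},\qquad K_0(y,y')=K(y,y')-K(y,1)-K(1,y')+K(1,1).
\]
Parametrize $\mathbb S$ by $y=(1+\omega)^2/(1-\omega)^2$ with $|\omega|<1$, and expand
\[
\log\frac{\varphi(y)-\varphi(y')}{\omega-\omega'}=\sum_{j,k\ge0}c_{jk}\omega^j\omega'^k .
\]
The $c_{jk}$ are real. The Grunsky inequality \cite[Chapter 4]{Dur} states that $|\sum_{j,k\ge1}c_{jk}\lambda_j\lambda_k|\le\sum_{k\ge1}|\lambda_k|^2/k$. Since
\[
y-y'=\frac{4(\omega-\omega')(1-\omega\omega')}{(1-\omega)^2(1-\omega')^2},
\]
we have $K_0=\sum_{j,k\ge1}b_{jk}\omega^j\omega'^k$ with $b_{jk}=c_{jk}+\delta_{jk}/k$. As quadratic forms, $0\le(b_{jk})\le2\operatorname{diag}(1/k)$.

Let $h=\sum_{k\ge1}\xi_k\omega^k$, where $(\xi_k)$ is an independent centered real Gaussian sequence with covariance $\beta b_{jk}$. Then $\E|\partial_\omega h|^2\le2\beta(1-|\omega|^2)^{-2}$, which gives \eqref{hbound}. On $(0,\infty)$, $h$ is real with covariance $\beta K_0$.

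Condition on the points of $\X$ outside $\varphi(J)$. This fixes $n$, and the density of $(y_j)$ is proportional to
\[
\Delta(y)^\beta\exp\Big(\frac\beta2\sum_{i,j}K_0(y_i,y_j)+\sum_jv(y_j)\Big),
\]
where
\[
v=\beta nK(\cdot,1)+\Big(1-\frac\beta2\Big)\log\varphi'+\log w\circ\varphi+\beta\sum_{x\in\X\setminus\varphi(J)}\log|\varphi-x| .
\]
Set $h_1=h+\beta\sum_jK_0(\cdot,y_j)$. By the Cameron--Martin formula, its law given $\X$ has density
\[
\exp\Big(\sum_jh_1(y_j)-\frac\beta2\sum_{i,j}K_0(y_i,y_j)\Big)
\]
with respect to the law of $h$. The double sums cancel in the joint density. So, given the outside points and $h_1$, the points $y_j$ form $\X_n(e^{v+h_1}1_Jdy)$. Differentiating $v+h_1$ gives \eqref{Tdef}.
\end{proof}

\subsection{Regular ensembles}

\noindent{\itshape Proof of the upper bound in Theorem \ref{regular}.}\enspace
Decrease $\alpha$ so that $\Omega$ is convex and $|\arg\rho|\le\pi/4$ on $\Omega$. The continuation of $u_N$ to $\Omega$ is then univalent, because its derivative has positive real part. We obtain two charts
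\[
\varphi(y)=\frac{A+By^\alpha}{1+y^\alpha},\qquad\tilde\varphi=u_N\circ\varphi .
\]
Choose $J=[y_-,y_+]$ with $\tilde\varphi(J)=[1,N-1]$. Then $\log(y_+/y_-)\le C\log N$.

Let $\tilde\X$ be the image of the $M$-point circular ensemble under $\theta\mapsto(M/\pi)\tan(\theta/2)$. It converges in law to $\Sine$ as $M\to\infty$. It is a $\beta$-ensemble on $\R$ with weight
\[
\tilde w(x)=(1+\pi^2x^2/M^2)^{-\beta(M-1)/2-1}.
\]
By rotation invariance, $\E\tilde G(z)=M/(z+iM/\pi)$ for $\Im z>0$. The set $\tilde\varphi(\mathbb S)$ is bounded. So Lemma \ref{var} shows that, for $M$ large in terms of $N$, on its upper half we have
\begin{equation}\label{cauchy}
|(\log\tilde w)''(z)|\le1,\qquad\E|\tilde H(z)+i\pi|\le C/\Im z .
\end{equation}

Apply Proposition \ref{mixture} independently to $(\X_N,\varphi)$ and $(\tilde\X,\tilde\varphi)$, marking the second set of objects with tildes. By convexity and \eqref{usecost},
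\begin{equation}\label{reduce}
W_H\big(\X_N^{Unf}\cap[1,N-1],\ \tilde\X\cap[1,N-1]\big)\le\E\big(|n-\tilde n|+\|f-\tilde f\|_J\big).
\end{equation}

For $2\le t\le3$, let $\Gamma_t$ be the boundary of $\{y_-/t<|\zeta|<ty_+,\ \Re\zeta>0\}$. It lies in the set $\Sigma$ of Proposition \ref{field}. The function $T$ is meromorphic, with a pole of residue $\beta$ at each point of $\varphi^{-1}(\X_N)$. For almost every $t$ no pole lies on $\Gamma_t$, and the residue theorem gives
\[
f'(y)=\frac1{2\pi i}\oint_{\Gamma_t}\frac{T(\zeta)}{\zeta-y}\,d\zeta+\sum_p\frac\beta{y-p},\qquad\frac1{2\pi i}\oint_{\Gamma_t}T\,d\zeta=\beta\Big(n+\sum_p1\Big).
\]
Here $p$ runs over the poles inside $\Gamma_t$ that are not in $J$. The same formulas hold with tildes.

Let $m$ be the total number of poles of $T$ and $\tilde T$ in $[y_-/3,3y_+]\setminus J$. Apply Proposition \ref{field} to $\nu=-(T-\tilde T)d\zeta/(2\pi i)$, and apply \eqref{costs} to each extra pole. Averaging over $t$, we obtain
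\begin{equation}\label{contour}
|n-\tilde n|+\|f-\tilde f\|_J\le C\Big(\log N+m+\int_2^3\!\!\oint_{\Gamma_t}|T-\tilde T|\,|d\zeta|\,dt\Big).
\end{equation}

We now bound the expectation of the right side. By \eqref{koebe} and \eqref{hbound}, the first two terms of $T$ and of $\tilde T$ contribute $O(\log N)$. For the third terms, the identity $\tilde\varphi'=N\varphi'\cdot(\rho\circ\varphi)$ gives
\[
\varphi'\cdot(H\circ\varphi)-\tilde\varphi'\cdot(\tilde H\circ\tilde\varphi)=\varphi'\cdot\big((H+i\pi N\rho)\circ\varphi\big)-\tilde\varphi'\cdot\big((\tilde H+i\pi)\circ\tilde\varphi\big).
\]
By \eqref{R2}, \eqref{cauchy} and \eqref{koebe}, its expected modulus at $\zeta=iy$ is at most $C/y$. The same holds at $-iy$ by conjugation. So the straight parts of $\Gamma_t$ contribute $O(\log N)$.

It remains to treat the two arcs and $m$. Consider the end $y_-$; the other end is the same. Put
\[
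\ell=y_-\varphi'(y_-),\qquad U=\varphi\big(\{y_-/3\le|\zeta|\le y_-,\ \Re\zeta\ge0\}\big),\qquad z_0=\varphi(iy_-).
\]
Then $\operatorname{diam}U\asymp\Im z_0\asymp\ell$, and $d(z)\asymp\ell$ on $U$. The choice of $y_-$ gives $N\ell|\rho|\asymp1$ on $U$, so $\ell\asymp N^{-2/3}$ or $\ell\asymp N^{-2}$. By \eqref{R1}, $(\log w_N)'$ varies by at most $C/\ell$ on $U$, and it is real on $U\cap\R$. Hence \eqref{R2} gives
\[
\E|H(z_0)|+\E|\Im G(z_0)|\le C/\ell .
\]
The number of points in $U$ is at most $C\ell|\Im G(z_0)|$, so its mean is bounded. Moreover,
\[
\int_U|G(z)-G(z_0)|\,d^2z\le\sum_i\frac{C\ell}{|z_0-x_i|}\int_U\frac{d^2z}{|z-x_i|}\le\sum_i\frac{C\ell^3}{|z_0-x_i|^2}\le C\ell^2|\Im G(z_0)| .
\]
Thus $\E\int_U|H|\,d^2z\le C\ell$. The contribution of $\varphi'\cdot(H\circ\varphi)$ on the inner arcs to \eqref{contour} is at most $(C/\ell)\int_U|H|\,d^2z$, which has bounded mean. The same argument applies to $\tilde\X$, with $y_-\tilde\varphi'(y_-)\asymp1$ in place of $\ell$ and \eqref{cauchy} in place of \eqref{R1} and \eqref{R2}.

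So \eqref{reduce} is at most $C\log N$. Letting $M\to\infty$ replaces $\tilde\X$ by $\Sine$. In particular, the mean number of points of $\X_N^{Unf}$ in $[1,N-1]$ is at least $N-2-C\log N$. The remaining points of the two processes therefore add at most $4+C\log N$ to the distance.\qed

\medbreak\noindent{\itshape Proof of the lower bound in Theorem \ref{regular}.}\enspace
We use the central limit theorem for $\Sine$ \cite[Theorem 1.10]{Lam}. For $g\in C_c^\infty(\R)$, the centered sum $\sum_{t\in\Sine}g(t/R)$ converges in law as $R\to\infty$ to a Gaussian with variance
\[
c_\beta\iint\Big(\frac{g(s)-g(t)}{s-t}\Big)^2ds\,dt,\qquad c_\beta>0 .
\]

To the right of $A$ we can write $u_N=N\psi^p$, where $p\in\{\frac12,\frac32\}$ and $\psi$ is an analytic diffeomorphism near $A$ with $\psi(A)=0$. Fix a smooth $\chi$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. For $R=O(\sqrt N)$, the function $\chi_R(x)=\chi((N/R)^{1/p}\psi(x))$ is a bump of scale $(R/N)^{1/p}$ around $A$. By Lemma \ref{var}, for fixed $L>4$ and large $N$, the statistic
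\[
S_R:=\sum_i(\chi_{LR}-\chi_R)(x_i)
\]
has variance at most $C_0$, where $C_0$ does not depend on $L$, $R$ or $N$. So with probability at least $3/4$ it lies in a deterministic interval of length $4\sqrt{C_0}$.

The corresponding statistic of $\Sine$ is
\[
S_R':=\sum_{t\in\Sine}g_L(t/R),\qquad g_L(t)=1_{t>0}\big(\chi((t/L)^{1/p})-\chi(t^{1/p})\big).
\]
The function $g_L$ is smooth, equals $1$ on $[4,L]$, and vanishes on the negative axis. Its limiting variance is therefore at least $c\log(L/4)$. Fix $L$ and then $R_0$ so large that, for $R\ge R_0$, $S_R'$ lies in any given interval of length $4\sqrt{C_0}$ with probability at most $1/4$.

Under every coupling, $S_R\ne S_R'$ with probability at least $1/2$. Eigenvalues to the left of $A$ unfold to $0$ and are almost surely unmatched. So this event forces an unmatched eigenvalue in the support of $\chi_{LR}-\chi_R$, or an unmatched point of $\Sine$ in $[R,2^pLR]$. These regions are disjoint for the different values $R=R_0(4L)^k\le\sqrt N$, and there are at least $c\log N$ such values.\qed

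\subsection{The classical ensembles}

\noindent{\itshape Proof of Theorem \ref{main}.}\enspace
We check that the three ensembles are regular. The form of $\rho$ and \eqref{R1} are immediate, so only \eqref{R2} needs proof. Take $\Omega$ thin enough that $|\arg\rho|\le\pi/4$ on it.

Let $\sigma(x)$ be $1$, $x$ or $1-x^2$ respectively. Then $\tau:=\sigma\cdot(\log w_N)'$ is a polynomial of degree at most one. Integration by parts with the vector field $\sigma(x)/(z-x)$ has no boundary terms, since $a,b>-1$. It gives the loop equation
\begin{equation}\label{loop}
\E H(z)^2=\frac{\Pi_N(z)}{\sigma(z)^2}+\Big(\frac2\beta-1\Big)\E G'(z),
\end{equation}
where
\[
\Pi_N=\frac{\tau^2}{\beta^2}+\frac{2N\sigma}\beta\Big(\tau'+\frac{\sigma''}2\Big(1+\frac{\beta(N-1)}2\Big)\Big).
\]
Coefficientwise, $\Pi_N=N^2\Pi+O(N)$, where $\Pi=-\pi^2\sigma^2\rho^2$ is the quadratic polynomial defining the limiting law. At a hard edge, $\sigma=\Pi=0$ and $\Pi_N=O(1)$. With $H_0=-i\pi N\rho$, it follows that on $\Omega$,
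\[
|\Pi_N/\sigma^2-H_0^2|\le C\big(d^{-2}+|H_0|/d\big).
\]

Write $\eta=\Im z>0$ and $H_1=\E H$, and note that $\eta\le d$. The explicit weights satisfy
\[
\Im(\log w_N)'\le C/\eta,\qquad|\Im(\log w_N)'|\le C(N\eta+1/\eta)\le C(|H_0|+1/\eta).
\]
Also $|G'|\le|\Im G|/\eta$ and $\Im G<0$. So \eqref{loop} and Lemma \ref{var} give
\[
|H_1^2-H_0^2|\le C\big(\eta^{-2}+(|H_1|+|H_0|)/\eta\big).
\]
Hence one of $|H_1-H_0|$ and $|H_1+H_0|$ is at most $C/\eta$.

Suppose it is the second. We have $\Im H_1\le C/\eta$, while $\Im(-H_0)=\pi N\Re\rho\ge|H_0|/\sqrt2$. It follows that $|H_0|\le C/\eta$, and so again $|H_1-H_0|\le C/\eta$. Together with Lemma \ref{var}, this proves \eqref{R2}. Theorem \ref{regular} now applies.\qed

\subsection{The Gaussian ensemble for $\beta>2$}\label{sec:super}

A smoothed counting function, taken modulo one, depends only on the points in the smoothing window. Its law can detect a failure of translation invariance, an idea we take from Aizenman, Goldstein and Lebowitz \cite{AGL}. We need its characteristic function with a small \emph{relative} error, which we obtain by iterating the loop equation of Johansson \cite{Joh}.

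Let $\cL(f)=\sum f(x_i)-N\int f\rho$. We use the rigidity theorem of Bourgade, Erd\H os and Yau \cite[Theorem 2.4]{BEY2} in the following form. For each $\delta>0$ and large $N$, with probability at least $1-e^{-N^c}$,
\begin{equation}\label{rigid}
\max_i|x_i|\le2,\qquad\sup_x\big|\#\{i:x_i\le x\}-u_N(x)\big|\le N^\delta .
\end{equation}

\begin{proposition}\label{charf}
Let $\beta>2$, $0<\varepsilon<1/2$, $\eta=N^{-1+\varepsilon}$ and $|x_0|\le1/2$. Let $f$ be smooth and real, equal to $2\pi$ on $[-2,x_0]$, and zero outside $[-3,x_0+C\eta]$. Suppose that $|f^{(k)}|\le C_k$ on $[-3,-2]$ and $|f^{(k)}|\le C_k\eta^{-k}$ everywhere. Write $f(\cos\theta)=\sum_{k\ge0}f_k\cos k\theta$. Then, for the Gaussian ensemble and uniformly in such $f$,
\[
\E e^{i\cL(f)}=(1+o(1))e^{i\mathfrak m-\mathfrak v/2},
\]
where
\[
\mathfrak m=\frac{\beta-2}{4\beta}\big(2f_0-f(1)-f(-1)\big),\qquad\mathfrak v=\frac1{2\beta}\sum_{k\ge1}kf_k^2=\frac4\beta\log\frac1\eta+O(1).
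\]
\end{proposition}

\begin{proof}
Let $x_0=\cos\theta_0$. Integration by parts gives $|f_k|=4|\sin k\theta_0|/k+O(\eta)$ and $|f_k|\le C/(k^2\eta)$. Using these for $k\le1/\eta$ and $k>1/\eta$ respectively gives the estimate for $\mathfrak v$.

Put $R(z)=\cL((z-\cdot)^{-1})$, $Y(z)=|\Im z|R(z)$, $L=\log N$ and $\epsilon_N=N^{-\varepsilon/2}$. Decompose $f$ into $O(L)$ bumps of dyadic scales between $\eta$ and $1$ supported in $[-3/4,3/4]$, and one bump of scale one that is constant near $\pm1$. Apply \eqref{HS} with $K$ large and discard the region $|\Im z|<\epsilon_N\eta$. This changes $f$ by $O(N^{-100})$ in $C^2(\R)$. We may therefore assume that
\[
f(x)=\int\frac{|\Im z|}{z-x}\,\nu(dz),\qquad\cL(f)=\int Y\,d\nu,\qquad|\nu|(\C)\le CL .
\]
The support $D_0$ of $\nu$ is bounded, stays away from $\pm1$, and satisfies $1/(N|\Im z|)\le\epsilon_N$. Let $D_{j+1}$ be the union of the closed discs of radius $|\Im z|/2$ centered at points $z\in D_j$. Each $D_j$ has the same properties, up to constants depending on $j$.

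Let $g(z)=2(z-\sqrt{z^2-1})$ and $\mathcal D_z=\sum_i(z-x_i)^{-1}\partial_{x_i}$. For a smooth function $\Psi$ of the points, bounded with its derivatives, integration by parts gives
\begin{equation}\label{loop2}
2\beta N\sqrt{z^2-1}\,\E[\Psi R(z)]=\E[\mathcal D_z\Psi]+\E\Big[\Psi\Big(\big(\tfrac\beta2-1\big)\big(Ng'(z)+R'(z)\big)+\tfrac\beta2R(z)^2\Big)\Big].
\end{equation}
For $z,z'\in D_j$, put $k(x)=(z-x)^{-1}(z'-x)^{-2}$. Then
\[
\frac{|\Im z|}N\mathcal D_zY(z')=|\Im z\Im z'|\int k\rho+\frac{|\Im z\Im z'|}N\cL(k).
\]
The first term is deterministic and bounded. For the second, apply Cauchy's formula to $k$ on the boundary of the union of the two discs around $z$ and $z'$. It becomes an integral of $Y$ against a deterministic measure on $D_{j+1}$ of total variation $O(\epsilon_N)$. The same is true of $|\Im z|R'(z)/N$. Finally, $|\Im z|R(z)^2/N$ is $O(\epsilon_N)$ times $Y(z)^2$.

Fix $t\in[0,1]$, let $\phi(t)=\E e^{it\cL(f)}$, and define
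\[
M_{k,j}=\max_{0\le l\le k}\ \sup_{z_1,\dots,z_l\in D_j}\big|\E[e^{it\cL(f)}Y(z_1)\cdots Y(z_l)]\big| .
\]
Take $z=z_1$ and $\Psi=e^{it\cL(f)}Y(z_2)\cdots Y(z_l)$ in \eqref{loop2}. The preceding observations give
\[
M_{k,j}\le C_{k,j}L\,(M_{k-1,j}+\epsilon_NM_{k+1,j+1}),
\]
and hence
\[
M_{k,j}\le C_{k,j}L^k\big(|\phi(t)|+\epsilon_NM_{k+1,j+1}\big).
\]
By \eqref{rigid} and the trivial bound $|Y|\le2N$, we also have $M_{k,j}\le C_kN^{k\varepsilon/4}$. Iterating a large but fixed number of times yields
\[
M_{2,1}\le CL^2|\phi(t)|+N^{-10}.
\]

Now take $\Psi=e^{it\cL(f)}$ in \eqref{loop2}, keep the deterministic terms, and integrate against $\nu$. We get
\begin{equation}\label{ode}
\phi'(t)=(i\mathfrak m'-t\mathfrak v')\phi(t)+O\big(\epsilon_NL^4|\phi(t)|+N^{-9}\big),
\end{equation}
where
\[
\mathfrak m'=\frac{\beta-2}{4\beta}\int\frac{|\Im z|\,g'(z)}{\sqrt{z^2-1}}\,\nu(dz),\qquad\mathfrak v'=\int\xi f'\rho,\qquad\xi(x)=\int\frac{|\Im z|\,\nu(dz)}{2\beta\sqrt{z^2-1}\,(z-x)} .
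\]
To identify these constants, put $\omega=z-\sqrt{z^2-1}$ and $x=\cos\theta$. With $U_k$ the Chebyshev polynomials of the second kind,
\[
\frac1{z-x}=\frac{1+2\sum_{k\ge1}\omega^k\cos k\theta}{\sqrt{z^2-1}}=2\sum_{k\ge1}\omega^kU_{k-1}(x),\qquad\frac{g'(z)}{\sqrt{z^2-1}}=\frac2{\sqrt{z^2-1}}-\frac1{z-1}-\frac1{z+1}.
\]
Thus $\mathfrak m'=\mathfrak m$ and $\xi=\frac1{2\beta}\sum f_kU_{k-1}$. Since $f'=\sum kf_kU_{k-1}$ and the $U_k$ are orthonormal for $\rho$, we also have $\mathfrak v'=\mathfrak v$.

Finally, $e^{\mathfrak v/2}\le CN$. Applying Gr\"onwall's inequality to $\phi(t)e^{-i\mathfrak mt+\mathfrak vt^2/2}$ and using \eqref{ode} finishes the proof.
\end{proof}

\medbreak\noindent{\itshape Proof of Theorem \ref{super}.}\enspace
We may assume $\varepsilon<1/2$. Let $r=N^\varepsilon$ and $\eta=r/N$. Fix a smooth $\Theta$ that equals $1$ on $(-\infty,0]$ and $0$ on $[1,\infty)$. For $N/3\le s\le2N/3$ and a configuration $\xi$, define
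\[
O_s(\xi)=\prod_{t\in\xi}\exp\big(2\pi i\,\Theta((t-s)/r)\big).
\]
This has modulus one and depends only on the points in $[s,s+r]$. By stationarity,
\[
\E\big[(O_s-O_{s+1/2})(\X_N^{Sine})\big]=0 .
\]

Let $f^s(x)=2\pi\Theta((u_N(x)-s)/r)$, cut off smoothly on $[-3,-2]$. It satisfies the assumptions of Proposition \ref{charf}. On the event \eqref{rigid},
\[
O_s(\X_N^{Unf})=e^{i\cL(f^s)}\exp\Big(2\pi i\Big(s+r\int_0^1\Theta\Big)\Big).
\]
Replacing $s$ by $s+1/2$ changes the sign of the last factor, and it changes $\mathfrak m$ by $o(1)$. Proposition \ref{charf} therefore gives
\[
\big|\E\big[(O_s-O_{s+1/2})(\X_N^{Unf})\big]\big|\ge c\,\eta^{2/\beta}.
\]
So under every coupling, the window $[s,s+r+1/2]$ contains an unmatched point with probability at least $c\eta^{2/\beta}$. There are at least $c/\eta$ disjoint such windows. Hence, for large $N$,
\[
W_H(\X_N^{Unf},\X_N^{Sine})\ge c\,\eta^{\frac2\beta-1}=cN^{(1-\varepsilon)(1-\frac2\beta)}\ge N^{1-\frac2\beta-\varepsilon}.
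\]
This proves the theorem.\qed

\end{document}
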